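# Locally Extreme Cut-Generating Functions for Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut-generating function is applied to tableaus whose entries lie in a bounded range. We ask what extremality says about its values in such a range. We answer this question for continuous minimal functions in the model of Yıldız and Cornuéjols, when the basic variables range over the integer points of a rational polyhedron. A quasi-periodic function is determined, among minimal functions, by its values on a bounded set. Any other function coincides on each bounded set with some extreme function if and only if its tight points do not lie in a hyperplane. For nonnegative integer basic variables and a nonnegative basic solution, this condition is strong minimality. For one nonnegative basic variable with value strictly between 0 and 1, we also obtain an extreme function that is real analytic except at two points and satisfies only the trivial additivity relations.

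## 1 Introduction

Extreme cut-generating functions play the role of facets in the theory of general-purpose cuts, and much effort has gone into recognizing them since the work of Gomory and Johnson [GJ72]. The minimal functions of Gomory and Johnson are periodic, so their extremality is decided on a compact set. Yıldız and Cornuéjols [YC16] showed that periodicity is lost when constraints on the basic variables, such as nonnegativity, are retained. Their 2-Slope Theorem is nevertheless proved one compact interval at a time. Moreover, cuts for instances with bounded data use only the values of a function on a bounded set. In this paper, we study what extremality imposes on these values.

Let $S=P\cap\mathbb Z^n$ be nonempty, where $P\subset\mathbb R^n$ is a rational polyhedron, and let $f\in\mathbb R^n\setminus S$. These assumptions are in force throughout. The model of [YC16] is

$$
x=f+\sum_{r\in\mathbb R^n} r y_r,\qquad x\in S,\qquad y_r\in\mathbb Z_+\ \ \forall r\in\mathbb R^n,\qquad y\text{ has finite support.}\tag{1}
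$$

We call $\pi:\mathbb R^n\to\mathbb R$ a *cut-generating function* if every solution of (1) satisfies $\sum_r\pi(r)y_r\ge1$. It is *minimal* if no other cut-generating function $\pi'$ satisfies $\pi'\le\pi$. It is *symmetric* if $\pi(r)+\pi(-f-r)=1$ for all $r$. *Strong minimality* is a refinement of minimality that takes the valid inequalities for $S$ into account. We use it only through the characterization in Theorem 4(iv).

The definition of extremality needs a regularity condition, because one can always add to $\pi$ a discontinuous additive function that vanishes on $\mathbb Z^n\cup\{f\}$. Call a function *regular* if it is bounded from below on some nonempty open set. A regular cut-generating function is *extreme* if it is not the average of two distinct regular cut-generating functions. Extreme functions are minimal, since otherwise a single value could be moved in both directions. For $S=\mathbb Z_+$, the condition used in [YC16] is nonnegativity on $\mathbb R_+$. It allows fewer decompositions, so the continuous extreme functions constructed below are extreme in that sense too.

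### 1.1 Locally Extreme Functions

We say that $\pi$ is *locally extreme* if, for every bounded set $B\subset\mathbb R^n$, some extreme function coincides with $\pi$ on $B$. This property is governed by two sets. For a minimal function $\pi$, let

$$
\Lambda(\pi)=\{t\in\mathbb R^n:\pi(t)+\pi(-t)=0\},\qquad T(\pi)=\{x\in S:\pi(x-f)=1\}.
$$

Minimal functions are subadditive, so $t\in\Lambda(\pi)$ exactly when $\pi(r+t)=\pi(r)+\pi(t)$ for all $r$. We call $\pi$ *quasi-periodic* if the group $\Lambda(\pi)$ spans $\mathbb R^n$. The points of $T(\pi)$ are *tight*. Our main result is the following.

**Theorem 1.** *Let $\pi$ be a continuous minimal cut-generating function for (1).*

*(i) If $\pi$ is quasi-periodic, then it is locally extreme if and only if it is extreme.*

*(ii) If $\pi$ is not quasi-periodic, then it is locally extreme if and only if $\operatorname{aff}T(\pi)=\mathbb R^n$. In this case, for every bounded set $B$, a continuum of continuous extreme functions coincide with $\pi$ on $B$.*

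Case (ii) cannot occur when $S=\mathbb Z^n$. For nonnegative basic variables, it takes a simple form.

**Corollary 2.** *Let $S=\mathbb Z^n_+$ and $f\in\mathbb R^n_+\setminus S$. A continuous minimal function that is not quasi-periodic is locally extreme if and only if it is strongly minimal. In this case, it also coincides on every bounded set with a strongly minimal function that is not extreme.*

Both results are proved in Section 4. Thus, for a continuous strongly minimal function that is not quasi-periodic, no bounded part of the graph can prove or disprove extremality.

**Example 1.** Let $S=\mathbb Z_+$ and $0<f<1$. For $0<\alpha\le1$, consider the function of Cornuéjols, Kis, and Molinaro [CKM13],

$$
\pi_\alpha(r)=\min\left\{\frac{r-\lfloor\alpha r\rfloor}{1-f},\ \frac{-r}{f}+\frac{\lceil\alpha r\rceil(1-\alpha f)}{\alpha f(1-f)}\right\}.
$$

It is strongly minimal [YC16], and $\pi_1$ is the Gomory function. The difference $\pi_\alpha(r)-\frac{1-\alpha}{1-f}r$ is nonnegative and vanishes exactly on $\alpha^{-1}\mathbb Z$, so $\Lambda(\pi_\alpha)=\alpha^{-1}\mathbb Z$.

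For $\alpha<1$, the average $\pi=\frac12(\pi_1+\pi_\alpha)$ is strongly minimal and not extreme, and $\Lambda(\pi)=\mathbb Z\cap\alpha^{-1}\mathbb Z$. Hence $\pi$ is locally extreme if and only if $\alpha$ is irrational. For such $\alpha$ and any bound on the tableau entries, a single extreme function produces the average of these two known cuts on every instance within the bound.

The closest earlier results concern approximation. Basu, Hildebrand, and Molinaro [BHM18] considered $S=\mathbb Z_+$ with rational $f$. They proved that a continuous strongly minimal function that is quasi-periodic with rational period can be approximated on any compact interval by extreme 2-slope functions. Uniform approximation theorems hold for the Gomory-Johnson model [BHM18, LB18] and for general dual-feasible functions [KW18].

For the functions on $\mathbb Z_+$ treated in [BHM18], Theorem 1(i) shows that the error cannot be made zero on large intervals unless the function is already extreme. In the absence of quasi-periodicity, Corollary 2 achieves error zero, for any number of rows and without rationality of $f$. The fill-in constructions of those papers change the function on the set of interest, so a different method is needed. We fix its values by means of additivity relations among very distant columns. The outcome is similar in spirit to Avis's result that extreme rays of the metric cone can have essentially arbitrary local structure [Avi80].

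### 1.2 Extremality Without Additivity

Extremality proofs usually apply the Interval Lemma to the equations $\pi(r^1)+\pi(r^2)=\pi(r^1+r^2)$ that the function satisfies. For $S=\mathbb Z$, Di Summa [DiS20] proved that continuous extreme functions that are piecewise $C^2$ must be piecewise linear. Our construction shows that this fails when nonnegativity is retained.

**Theorem 3.** *Let $S=\mathbb Z_+$ and $0<f<1$. There is a continuous extreme function $\pi$ that is real analytic on each of $(-\infty,-f]$, $[-f,0]$, and $[0,\infty)$, and that satisfies $\pi(r^1)+\pi(r^2)>\pi(r^1+r^2)$ unless $r^1=0$, $r^2=0$, or $r^1+r^2=-f$.*

The three exceptions give equality for every strongly minimal function. By analyticity and symmetry, the function in Theorem 3 is not affine on any interval. Its extremality comes from relations that hold in the limit at infinity. Limit relations at points of discontinuity are known to play a comparable role in the Gomory-Johnson model; see Köppe and Zhou [KZ21]. We prove Theorem 3 in Section 5.

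Both existence proofs use limiting arguments and do not give closed formulas.

## 2 Minimal Functions and Their Perturbations

By Meyer's theorem [Mey74], there are finite sets $X\subset S$ and $W\subset\mathbb Z^n$ such that the nonnegative integer combinations of $W$ form $\operatorname{rec}(P)\cap\mathbb Z^n$, and $S=X+(\operatorname{rec}(P)\cap\mathbb Z^n)$. We write

$$
X^+=X\cup(X+W),\qquad M(a)=\max_{x\in X}\{1-a^\top(x-f)\},
$$

and $\Delta\pi(r^1,r^2)=\pi(r^1)+\pi(r^2)-\pi(r^1+r^2)$. The next statement collects Theorems 1, 2, 7, and 8, Propositions 5 and 15, and Corollary 19 of [YC16].

**Theorem 4** (Yıldız and Cornuéjols [YC16])**.**

*(i) For every cut-generating function $\pi$, there is a minimal one $\pi'\le\pi$.*

*(ii) A minimal function $\pi$ is subadditive and has $\pi(0)=0$. For all $r\in\mathbb R^n$ and $w\in W$, it satisfies $\pi(r)\le\pi(r+w)$ and*

$$
\pi(r)=\max\left\{\max_{x\in X}\{1-\pi(x-f-r)\},\ \limsup_{k\in\mathbb Z,\,k\to\infty}\frac{-\pi(-kr)}{k}\right\}.\tag{2}
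$$

*(iii) If $S=\{0\}$ or $S=\mathbb Z^n_+$, a minimal function with $\pi(-f)=1$ is symmetric.*

*(iv) If $S=\mathbb Z^n_+$ and $f\in\mathbb R^n_+\setminus S$, a function is strongly minimal if and only if it is subadditive, symmetric, and zero at $0,-e^1,\dots,-e^n$.*

We also use three elementary facts.

**(A)** A subadditive function $\pi$ with $\pi(0)=0$ is a cut-generating function if and only if $\pi\ge1$ on $S-f$. For this it suffices that $\pi\ge1$ on $X-f$ and $\pi\le0$ on $-W$.

**(B)** A subadditive function satisfies $|\pi(r)-\pi(r')|\le\max\{\pi(r-r'),\pi(r'-r)\}$. It is therefore uniformly continuous if, near the origin, it is bounded from above by a continuous function that vanishes at the origin.

**(C)** If $a^\top w\ge0$ for all $w\in W$, then $1-a^\top(x-f)\le M(a)$ on all of $S$. Suppose also that $M(a)>0$ and that $a^\top r+\sigma(r)$ is a cut-generating function, where $\sigma\ge0$ is subadditive and $\sigma(0)=0$. Then $a^\top r+\min\{\sigma(r),M(a)\}$ is subadditive, and it is a cut-generating function by (A).

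The first lemma has counterparts for dual-feasible functions; see [ACCR16, Proposition 3.4] and [KW18, Theorem 4].

**Lemma 5.** *Let $\pi$ be continuous, minimal, and not linear. There is a vector $a$ with $a^\top w\ge0$ for $w\in W$ and*

$$
0\le\pi(r)-a^\top r\le M(a)\quad\text{for all }r.
$$

*Moreover, for each $r$ there is $x\in X$ with $\pi(r)+\pi(x-f-r)=1$.*

*Proof.* By subadditivity, $\gamma(r)=\lim_k\pi(kr)/k$ exists and lies between $-\pi(-r)$ and $\pi(r)$. The function $\gamma$ is subadditive, homogeneous for positive rationals, and continuous by (B). It is therefore sublinear and has a linear minorant $a^\top r$. Let $\sigma(r)=\pi(r)-a^\top r\ge0$. For $w\in W$, we have $-a^\top w\le\pi(-w)\le0$.

If $M(a)\le0$, then $a^\top r$ is a cut-generating function and equals $\pi$ by minimality, a contradiction. Thus $M(a)>0$, and (C) and minimality give $\sigma\le M(a)$.

The limit superior in (2) is now $a^\top r$. If $x^*\in X$ attains $M(a)$, then

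$$
1-\pi(x^*-f-r)=a^\top r+M(a)-\sigma(x^*-f-r)\ge a^\top r.
$$

Hence the first term attains the maximum in (2). $\square$

The vector $a$ is unique, and we call it the *asymptotic slope* of $\pi$. The next proof uses the doubling argument of Hyers [Hye41].

**Lemma 6.** *Let $\pi$ and $a$ be as in Lemma 5, and let $\sigma(r)=\pi(r)-a^\top r$. Suppose $\pi\pm g$ are regular cut-generating functions. Then they are minimal, and $g(r)=c^\top r+h(r)$, where $c\in\mathbb R^n$, $h$ is continuous, $|h|\le\sigma$, and $\sigma\pm h$ are subadditive.*

*Proof.* If $\pi'\le\pi+g$ is a cut-generating function, then so is $\frac12(\pi'+\pi-g)\le\pi$. Therefore $\pi'=\pi+g$. Thus $\pi+g$ is minimal, and likewise $\pi-g$. Their subadditivity gives $|\Delta g|\le\Delta\sigma$. In particular,

$$
\left|\frac{g(2^kr)}{2^k}-\frac{g(2^{k+1}r)}{2^{k+1}}\right|\le\frac{\sigma(2^kr)}{2^k}-\frac{\sigma(2^{k+1}r)}{2^{k+1}}\quad\text{for }k\ge0.
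$$

Since $\sigma$ is bounded, the right-hand sides sum to $\sigma(r)$. So $\theta(r)=\lim_k2^{-k}g(2^kr)$ exists, and $h=g-\theta$ satisfies $|h|\le\sigma$.

The function $\theta$ is additive because $\Delta g$ is bounded. It is bounded from below on a ball because $\theta=(\pi+g)-\pi-h$. Hence it is linear. Finally, $\Delta h=\Delta g$, so $\sigma\pm h$ are subadditive. They are at most $2\sigma$, so they are continuous by (B). $\square$

## 3 Two Obstructions to Local Extremality

In this section, we explain the roles of $\Lambda(\pi)$ and $T(\pi)$.

**Lemma 7.** *If $\pi$ is minimal and quasi-periodic, there is a bounded set on which no other minimal function coincides with $\pi$.*

*Proof.* Choose a basis $t^1,\dots,t^n\in\Lambda(\pi)$ of $\mathbb R^n$, and let $Q=\sum_i[0,1]t^i$. Suppose a minimal function $\pi'$ coincides with $\pi$ on $Q\cup(-Q)$. Then each $t^i$ belongs to $\Lambda(\pi')$ and is a period of $\pi'-\pi$. This difference vanishes on $Q$, so it vanishes everywhere. $\square$

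**Lemma 8.** *Let $\pi$ be minimal.*

*(i) $T(\pi)$ and $T(\pi)\cap X^+$ have the same affine hull.*

*(ii) If $\pi$ is continuous, extreme, and not linear, then this affine hull is $\mathbb R^n$.*

*Proof.* For each $x\in S$, fix a representation $x=x^0+\sum_wk_ww$ with $x^0\in X$ and $k_w\in\mathbb Z_+$. Let

$$
X(x)=\{x^0\}\cup\{x^0+w:k_w>0\}\subset X^+.
$$

Then $x\in\operatorname{aff}X(x)$, and $\pi(x-f)\ge\pi(x'-f)\ge1$ for all $x'\in X(x)$. This proves (i).

For (ii), suppose a nonzero affine function $\ell(x)=\lambda+c^\top(x-f)$ vanishes on $T(\pi)$. We first show that, for some constant $C$,

$$
|\ell(x)|\le C\,(\pi(x-f)-1)\quad\text{for all }x\in S.\tag{3}
$$

Let $a$ be the asymptotic slope, and let $x^*\in X$ attain $M(a)$. If $w\in W$ has $a^\top w=0$, then $x^*$ and $x^*+w$ are tight by Lemma 5, so $c^\top w=0$. Consequently, for some constant $C'$,

$$
|\ell(x)|\le C'\Big(1+\sum_wk_wa^\top w\Big)\le C'\big(M(a)+\pi(x-f)\big).
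$$

The second inequality uses $\pi(x-f)\ge a^\top(x-f)$ and $a^\top(x^0-f)\ge1-M(a)$. If $\ell(x)\ne0$, then $X(x)$ contains a point that is not tight. Since $X^+$ is finite, this gives $\pi(x-f)-1\ge\eta$ for some $\eta>0$ independent of $x$. These two bounds imply (3).

Now let $g(r)=\lambda\pi(r)+c^\top r$, which is nonzero because $\pi$ is not linear. For small $\epsilon>0$, the functions $\pi\pm\epsilon g$ are continuous and subadditive. By (3), they also satisfy

$$
(\pi\pm\epsilon g)(x-f)-1=(1\pm\epsilon\lambda)(\pi(x-f)-1)\pm\epsilon\ell(x)\ge0
$$

on $S$. By (A), they are cut-generating functions, contradicting extremality. $\square$

## 4 Extreme Extensions

We now show that there are no other obstructions. We first find a direction in which the function can be changed freely far from $B$. We then use this freedom to fix its values on $B$.

### 4.1 Changing the Asymptotic Slope

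**Lemma 9.** *Let $\pi$ be continuous, minimal, and not quasi-periodic. For every bounded set $B$, there are $a\in\mathbb R^n$, a unit vector $u$, and $\delta>0$ such that*

$$
\pi(r)\ge a^\top r+\delta|u^\top r|\quad\text{for all }r\in B.\tag{4}
$$

*Proof.* The function $\pi$ is not linear. Let $a^0$ be its asymptotic slope, and let $\sigma(r)=\pi(r)-(a^0)^\top r\ge0$. The set $Z=\{r:\sigma(r)=0\}$ is closed and is stable under addition. We have $\Lambda(\pi)=Z\cap(-Z)$, and $\sigma$ is periodic with respect to this group.

Let $L\ne\mathbb R^n$ be the span of $\Lambda(\pi)$, with basis $t^1,\dots,t^d\in\Lambda(\pi)$. Let $\operatorname{proj}$ be the orthogonal projection onto $L^\perp$. Choose $R\ge2$ with $\|\operatorname{proj}r\|\le R$ on $B$, and consider the compact set

$$
K=\sum_{j=1}^d[0,1]t^j+\{s\in L^\perp:1\le\|s\|\le R\}.
$$

We claim that $0\notin\operatorname{conv}(\operatorname{proj}(Z\cap K))$. Otherwise, a positive combination of points of $Z\cap K$ lies in $L$. Appending some of the vectors $\pm t^j$, we obtain $\sum_i\lambda_iz^i=0$ with all $\lambda_i>0$, all $z^i\in Z$, and $z^1\in K$. By Dirichlet's approximation theorem, there is a sequence of integers $k\to\infty$ along which the distance from each $k\lambda_i$ to its nearest integer $k_i$ tends to zero. Eventually all $k_i\ge1$, and $\sum_ik_iz^i\to0$. Thus the points $\sum_ik_iz^i-z^1$ of $Z$ converge to $-z^1$. It follows that $z^1\in\Lambda(\pi)\subset L$, contradicting $z^1\in K$.

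By separation, some unit vector $u\in L^\perp$ satisfies $u^\top z<0$ on $Z\cap K$. If this set is empty, any unit vector of $L^\perp$ will do. Then $\sigma$ is positive on the compact set $K\cap\{r:u^\top r\ge0\}$. Hence $\sigma(r)\ge2\delta u^\top r$ on $K$ for some $\delta>0$.

By periodicity, this inequality holds whenever $1\le\|\operatorname{proj}r\|\le R$. If $0<\|\operatorname{proj}r\|<1$, it follows from $\sigma(r)\ge\sigma(kr)/k$ with $k=\lceil1/\|\operatorname{proj}r\|\rceil$. It is trivial when $\operatorname{proj}r=0$. Therefore

$$
\sigma(r)\ge\max\{0,2\delta u^\top r\}=\delta u^\top r+\delta|u^\top r|\quad\text{on }B,
$$

and we can take $a=a^0+\delta u$. $\square$

We will use (4) through the following construction. Suppose $B$ contains a neighborhood of the origin, $\sigma$ is subadditive, $\sigma(0)=0$, and $\sigma(r)\ge\delta|u^\top r|$ on $B$. Define

$$
\sigma_B(r)=\inf\Big\{\sum_{i=1}^m\sigma(r^i):m\ge1,\ r^i\in B,\ \sum_{i=1}^mr^i=r\Big\}.\tag{5}
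$$

This function is finite and subadditive, and it equals $\sigma$ on $B$. It satisfies $\sigma_B(r)\ge\max\{\sigma(r),\delta|u^\top r|\}$ on all of $\mathbb R^n$.

### 4.2 Fixing Finitely Many Values

Fix a unit vector $u$ and a point $b$. We call $\tau:\mathbb R^n\to[0,1]$ *confined* if it is subadditive, $\tau(0)=0$, $\tau(b)=1$, and $\tau(r)=1$ whenever $|u^\top r|$ is sufficiently large.

The next lemma is the main tool of the paper. We split each of finitely many vectors into distant pieces of equal cost, and we connect every piece to one common point by a long arithmetic progression. A perturbation must be affine along each progression. If it is bounded, it is then almost the same on all the pieces.

**Lemma 10.** *Let $\tau$ be confined, let $B$ be bounded, let $F\subset B$ be finite with $b\in F$, and let $q\ge4$ be an integer. There are a confined function $\tau'\le\tau$ and a finite set $N$ with the following properties.*

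*(i) $\tau'=\tau$ on $B$.*

*(ii) Every point of $N$ occurs in a triple $r^1,r^2,r^3\in N$ with $\sum_ir^i=b$ and $\sum_i\tau'(r^i)=1$.*

*(iii) $N$ contains a point $\zeta u$ with $\zeta\ge q$.*

*(iv) Let $\rho,h:\mathbb R^n\to\mathbb R$ be such that $\rho=\tau'$ on $F\cup N$, $|h|\le1$, and $\rho\pm h$ are subadditive. Then $|h(v)-\tau(v)h(b)|\le8/q$ for all $v\in F$.*

*Proof.* For $v\in F$, let $p_v=\max\{2,\lceil q\tau(v)\rceil\}$. Then

$$
p_v\le q,\qquad p_b=q,\qquad 0\le p_v/q-\tau(v)\le2/q.
$$

Introduce real parameters $\zeta$ and $z_v$, $v\in F$, to be chosen later. Each $v\in F$ has two *seeds*,

$$
s_v=z_vu,\qquad s'_v=v-(p_v-1)z_vu,\qquad\text{so that}\quad(p_v-1)s_v+s'_v=v.\tag{6}
$$

For each seed $s$, define the *light columns*

$$
s[j]=(1-j)s+j\zeta u\qquad(0\le j\le q^2),
$$

each of cost $1/q$. Define also the *heavy columns* $b-2s[j]$ for $1\le j<q^2$, each of cost $1-2/q$.

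A *bundle* is a finite multiset of columns, possibly empty. Its cost is the total cost of its members. Its sum is a fixed vector plus $\ell(\zeta,z)u$, where $\ell$ is a linear form in the parameters. The bundle is *balanced* if this form is identically zero.

**Claim 1.** *A balanced bundle of cost less than 1 has cost at least the value of $\tau$ at its sum.*

Suppose the bundle contains a heavy column $b-2s[j]$. Since $q\ge4$, it contains at most one other column, which must be light. The coefficient of $\zeta$ vanishes only if that column is present and equals $t[2j]$ for some seed $t$. The sum is then $b+(2j-2)s-(2j-1)t$. So the linear forms of the two seeds satisfy

$$
(2j-2)\ell_s=(2j-1)\ell_t.
$$

By (6), these forms are nonzero, and the forms of distinct seeds are not positive multiples of each other. The equation is therefore impossible.

Thus all columns in the bundle are light. The coefficient of $\zeta$ shows that they all have $j=0$. The coefficient of $z_v$ shows that $s_v$ occurs $p_v-1$ times as often as $s'_v$. If $s'_v$ occurs $k_v$ times, the sum is $\sum_vk_vv$ and the cost is

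$$
\sum_vk_vp_v/q\ \ge\ \sum_vk_v\tau(v)\ \ge\ \tau\Big(\sum_vk_vv\Big).
$$

Claim 1 follows.

Only finitely many bundles cost less than 1. Choose parameters with $\zeta>0$ at which none of their nonzero linear forms vanishes, and multiply all parameters by a large number. We can thereby ensure that $\zeta\ge q$, and that $\tau(r-\operatorname{sum}(\beta))=1$ for every $r\in B$ and every unbalanced bundle $\beta$ of cost less than 1. Let $N$ be the resulting set of columns. Since $s[1]=\zeta u$, property (iii) holds. Define

$$
\tau'(r)=\min_\beta\{\operatorname{cost}(\beta)+\tau(r-\operatorname{sum}(\beta))\}.
$$

The empty bundle gives $\tau'\le\tau\le1$, so the minimum may be restricted to the bundles of cost less than 1. Taking unions of bundles shows that $\tau'$ is subadditive. Also, $\tau'\ge0$, and $\tau'(r)=1$ for large $|u^\top r|$.

For $r\in B$, an unbalanced bundle gives a value of at least 1. A balanced one gives at least $\tau(r)$, by Claim 1 and subadditivity. This proves (i) and shows that $\tau'$ is confined.

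For $1\le j<q^2$, both triples

$$
\big(s[j-1],\ s[j+1],\ b-2s[j]\big),\qquad\big(s[j],\ s[j],\ b-2s[j]\big)\tag{7}
$$

have sum $b$ and cost 1. The value of $\tau'$ at a column is at most its cost, and $\tau'(b)=1$. By subadditivity, $\tau'$ equals the cost at every column in (7). All columns occur there, which proves (ii).

Finally, let $\rho$ and $h$ be as in (iv). For all $r^1,\dots,r^m$,

$$
\Big|\sum_ih(r^i)-h\Big(\sum_ir^i\Big)\Big|\le\sum_i\rho(r^i)-\rho\Big(\sum_ir^i\Big).\tag{8}
$$

The right-hand side vanishes on the triples (7). Hence $h(s[j-1])+h(s[j+1])=2h(s[j])$, so $h(s[j])$ is affine in $j$. Because $|h|\le1$, every seed satisfies

$$
|h(s)-h(\zeta u)|=|h(s[0])-h(s[1])|\le2/q^2.
$$

Applying (8) to the decomposition (6) now gives

$$
|h(v)-p_vh(\zeta u)|\le\big(p_v/q-\tau(v)\big)+2/q.
$$

This is at most $4/q$ in general and at most $2/q$ for $v=b$. Therefore

$$
|h(v)-\tau(v)h(b)|\le|h(v)-p_vh(\zeta u)|+\frac{p_v}{q}\,|qh(\zeta u)-h(b)|+\Big(\frac{p_v}{q}-\tau(v)\Big)|h(b)|\le\frac8q.\qquad\square
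$$

### 4.3 Characterization of Locally Extreme Functions

We can now prove the two results of Section 1.1.

*Proof of Theorem 1.* Part (i) follows from Lemma 7. Assume that $\pi$ is not quasi-periodic. In particular, it is not linear on the unit ball.

Suppose an extreme function coincides with $\pi$ on the unit ball and on $X^+-f$. This function is minimal, continuous by (B), and not linear. It has the same tight points in $X^+$ as $\pi$. Lemma 8 gives $\operatorname{aff}T(\pi)=\mathbb R^n$.

Conversely, suppose $\operatorname{aff}T(\pi)=\mathbb R^n$, and let $B$ be bounded. Enlarge $B$ to contain the unit ball, $X^+-f$, and $-W$. Call $r$ and $r'$ *partners* if $r+r'\in X-f$ and $\pi(r)+\pi(r')=1$. Every point has a partner by Lemma 5. Add to $B$ all partners of its points. The set $B$ remains bounded, and each of its points now has a partner in $B$. Consequently,

$$
\text{a cut-generating function that is at most $\pi$ on $B$ equals $\pi$ on $B$.}\tag{9}
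$$

Take $a,u,\delta$ from Lemma 9, and let $\sigma(r)=\pi(r)-a^\top r$ and $M=M(a)$. Let $x^*\in X$ attain $M(a)$, and put $b=x^*-f\in B$. Since $-W\subset B$, we have $a^\top w\ge-\pi(-w)\ge0$ for $w\in W$. By Lemma 8(i), some tight point $x\in X^+$ has $u^\top(x-f)\ne0$. Hence

$$
M\ge1-a^\top(x-f)=\sigma(x-f)>0.
$$

By (C) and (5), $a^\top r+\min\{\sigma_B(r),M\}$ is a cut-generating function. By (9), it equals $\pi$ on $B$. Also, $\sigma(b)\ge1-a^\top b=M$. Thus $\tau_0=\min\{\sigma_B/M,1\}$ is confined, and $\pi(r)=a^\top r+M\tau_0(r)$ on $B$.

Choose a sequence $v^1,v^2,\dots$ of points of $B$ that is dense in $B$. For $k\ge1$, apply Lemma 10 to $\tau_{k-1}$ with $q=k+3$, the bounded set $B\cup N_1\cup\dots\cup N_{k-1}$, and the finite set

$$
F_k=\{b,v^1,\dots,v^k\}\cup N_1\cup\dots\cup N_{k-1}.
$$

Denote the output by $\tau_k$ and $N_k$. The decreasing limit $\tau=\lim_k\tau_k$ is subadditive and equals $\tau_k$ on $B\cup N_1\cup\dots\cup N_k$. Put

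$$
G=B\cup\bigcup_kN_k,\qquad\bar\pi(r)=a^\top r+M\tau(r).
$$

Then $\bar\pi=\pi$ on $B$, so $\bar\pi$ is a cut-generating function by (A).

**Claim 1.** *A cut-generating function that is at most $\bar\pi$ on $G$ equals $\bar\pi$ on $G$.*

On $B$, this is (9). A point of $N_k$ occurs in a triple from $N_k$ whose sum is $x^*-f$ and whose $\bar\pi$-values add up to $a^\top b+M=1$. The inequality for the corresponding solution of (1) forces equality at all three points. Claim 1 follows.

Let $\Pi$ be the set of subadditive cut-generating functions that equal $\bar\pi$ on $G$. Its members are continuous by (B).

**Claim 2.** *There is a minimal function $\pi^*\in\Pi$ such that $\pi^*\pm g\in\Pi$ implies $g=0$.*

Every $\pi'\in\Pi$ satisfies $-k\pi(-r/k)\le\pi'(r)\le k\pi(r/k)$ for integers $k>\|r\|$. The nonempty set $\Pi$ is also closed in the topology of pointwise convergence, so it is compact.

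Enumerate $\mathbb Q^n$ as $r^1,r^2,\dots$. Let $\Pi_0=\Pi$, and let $\Pi_i$ consist of the members of $\Pi_{i-1}$ with the smallest value at $r^i$. By compactness, there is $\pi^*\in\bigcap_i\Pi_i$.

A minimal function $\pi'\le\pi^*$ belongs to $\Pi$ by Claim 1. By induction, it belongs to every $\Pi_i$. So it equals $\pi^*$ on $\mathbb Q^n$, and hence everywhere. By Theorem 4(i), $\pi^*$ is minimal. Similarly, if $\pi^*\pm g\in\Pi$, induction gives $g(r^i)=0$ and $\pi^*\pm g\in\Pi_i$ for all $i$. Claim 2 follows.

**Claim 3.** *The function $\pi^*$ is extreme.*

Let $\pi^*\pm g$ be regular cut-generating functions. Since $\pi^*$ is not linear, Lemma 6 gives $g(r)=c^\top r+h(r)$, with $h$ bounded and continuous and $|\Delta h|\le\Delta\pi^*$.

Let $\rho(r)=(\pi^*(r)-a^\top r)/M$, which equals $\tau$ on $G$. For a small fixed $\kappa>0$, we have $|\kappa h|\le1$, and $\rho\pm\kappa h$ are subadditive. Lemma 10(iv) gives

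$$
\kappa\,|h(v)-\rho(v)h(b)|\le8/(k+3)\quad\text{for all }k\ge1\text{ and }v\in F_k.
$$

The sets $F_k$ increase, and their union is dense in $G$. Hence $h=h(b)\rho$ on $G$. It follows that $g(r)=\lambda\pi^*(r)+\bar c^\top r$ on $G$ for some $\lambda\in\mathbb R$ and $\bar c\in\mathbb R^n$.

For $x\in T(\pi)\cap X^+$, we have $\pi^*(x-f)=1$ and $(\pi^*\pm g)(x-f)\ge1$. Therefore

$$
0=g(x-f)=\lambda+\bar c^\top(x-f).
$$

These points affinely span $\mathbb R^n$, so $\lambda=0$ and $\bar c=0$. Thus $g=0$ on $G$. The functions $\pi^*\pm g$ are minimal by Lemma 6, so they belong to $\Pi$. Claim 2 gives $g=0$, and Claim 3 follows.

It remains to count the extensions. By Lemma 10(iii), $\pi^*(\zeta u)-\zeta a^\top u\in[0,M]$ for arbitrarily large $\zeta$. So the asymptotic slope $a^*$ of $\pi^*$ satisfies $u^\top a^*=u^\top a$. For $0<\epsilon<\delta$, inequality (4) remains true with $(a+\epsilon u,\delta-\epsilon)$ in place of $(a,\delta)$. Different values of $\epsilon$ yield different extreme functions. $\square$

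*Proof of Corollary 2.* Take $X=\{0\}$ and $W=\{e^1,\dots,e^n\}$. By Lemma 8(i), $\operatorname{aff}T(\pi)=\mathbb R^n$ if and only if $\pi(-f)=\pi(e^i-f)=1$ for all $i$. By Theorem 4(iii), this is equivalent to symmetry together with $\pi(-e^i)=0$ for all $i$. By Theorem 4(iv), it is equivalent to strong minimality.

The extreme extensions constructed above are tight at $0,e^1,\dots,e^n$, so they are strongly minimal too. The average of two distinct ones is strongly minimal by Theorem 4(iv), and it is not extreme. $\square$

## 5 Analytic Extreme Functions

In this section, $n=1$, $0<f<1$, and $b=-f$. Let $\Omega$ be the set of subadditive symmetric functions $\sigma:\mathbb R\to[0,1]$ with $\sigma(0)=0$. It is convex, and it is compact under pointwise convergence. A bounded subadditive function is nonnegative, so the condition on the range can be replaced by boundedness.

For a symmetric function and $r^1+r^2+r^3=b$, we have

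$$
\Delta\sigma(r^1,r^2)=\sigma(r^1)+\sigma(r^2)+\sigma(r^3)-1,
$$

which does not depend on the order of the three points. As in [BHM18], we create slack in these inequalities by mixing with a fixed function. Ours is

$$
\sigma_0(r)=\frac{d(r)}{d(r)+d(b-r)},\qquad\text{where }d(r)=1-e^{-|r|}.
$$

It is continuous. On each of $(-\infty,b]$, $[b,0]$, and $[0,\infty)$, it is analytic with a bounded, uniformly continuous derivative.

**Lemma 11.** *If $r^1+r^2+r^3=b$ and $d_i=d(r^i)$, then $\Delta\sigma_0(r^1,r^2)\ge d_1d_2d_3/3$. In particular, $\sigma_0\in\Omega$.*

*Proof.* We have $d(b-r^1)=d(r^2+r^3)\le d_2+d_3-d_2d_3$. With $D=d_1+d_2+d_3\le3$, this gives

$$
\sigma_0(r^1)\ge\frac{d_1}{D-d_2d_3}\ge\frac{d_1}{D}+\frac{d_1d_2d_3}{9}.
$$

Add the corresponding inequalities for $r^2$ and $r^3$. $\square$

Let $Y$ be the set of entire functions $\phi$, real on $\mathbb R$, such that $\sigma_0+\phi\in\Omega$. We give $Y$ the topology of uniform convergence on compact subsets of $\mathbb C$. It is a closed convex subset of a Fréchet space and contains $0$, so Baire's theorem applies to it.

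**Lemma 12.** *Let $R\ge5$ and $\phi\in Y$. Suppose $\sigma\in\Omega$ equals $\sigma_0+\phi$ on $[-3R,3R]$. Then there are $\phi_k\in Y$ such that $\phi_k\to\phi$ uniformly on the disc $|z|\le R$, and $\sigma_0+\phi_k\to\sigma$ uniformly on $\mathbb R$.*

*Proof.* The function $\psi=\sigma-\sigma_0$ is bounded, is uniformly continuous by (B), and satisfies $\psi(b-r)=-\psi(r)$. Let $\Gamma_k(z)=c_ke^{-kz^2}$, where $c_k=O(\sqrt k)$ normalizes the integral over $\mathbb R$ to 1. The Weierstrass convolutions

$$
\psi_k(z)=\int_{\mathbb R}\psi(t)\Gamma_k(z-t)\,dt
$$

are entire. They satisfy $\psi_k(b-z)=-\psi_k(z)$ and converge to $\psi$ uniformly on $\mathbb R$.

They also converge to $\phi$ uniformly on the disc. To see this, let $|z|\le R$ and $\xi=\operatorname{Re}z$. On $[\xi-2R,\xi+2R]$ we have $\psi=\phi$. By Cauchy's theorem, we may replace this segment by the other three sides of the rectangle with vertices $\xi\pm2R$ and $z\pm2R$. On the vertical sides and the two remaining real rays,

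$$
|\xi-\operatorname{Re}t|\ge2R\quad\text{and}\quad|\Gamma_k(z-t)|\le c_ke^{-k((\xi-\operatorname{Re}t)^2-R^2)}.
$$

Their contribution therefore tends to zero uniformly. The horizontal side contributes $\int_{-2R}^{2R}\phi(z+t)\Gamma_k(t)\,dt$, which tends to $\phi(z)$ uniformly.

To correct the value at the origin, let $\omega(z)=(1-2z/b)e^{z(b-z)}$. Then $\omega(0)=1$ and $\omega(b-z)=-\omega(z)$, and both $\omega$ and $\omega'$ are bounded on $\mathbb R$. For $k\ge1$, put

$$
\chi_k=\psi_k-\psi_k(0)\omega,\qquad\sigma_k=\sigma_0+\chi_k,\qquad e_k=\sigma_k-\sigma.
$$

The function $\sigma_k$ is bounded and symmetric, and $\sigma_k(0)=0$. Since $\psi_k(0)\to0$, we have $e_k\to0$ uniformly on $\mathbb R$ and $\chi_k\to\phi$ uniformly on the disc. By Cauchy's estimates, $e_k'$ and $e_k''$ tend to zero uniformly on $[-4,4]$.

We claim that there are positive numbers $\epsilon_k\to0$ such that

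$$
\Delta\sigma_k(r^1,r^2)\ge-\epsilon_kd_1d_2d_3\quad\text{whenever }r^1+r^2+r^3=b.\tag{10}
$$

We may assume $|r^1|\le|r^2|\le|r^3|$.

*Case i: $|r^2|\le2$.* Since $\Delta\sigma\ge0$ and $e_k(0)=0$,

$$
\Delta\sigma_k(r^1,r^2)\ge\Delta e_k(r^1,r^2)\ge-|r^1||r^2|\max_{[-4,4]}|e_k''|.
$$

As $|r^3|\ge|b|/3$, the product $d_1d_2d_3$ is at least a fixed positive multiple of $|r^1||r^2|$. This gives (10).

*Case ii: $|r^2|>2$.* Now $d_1d_2d_3$ is at least a fixed positive multiple of $\min\{1,|r^1|\}$. Write $\sigma_k=\sigma*\Gamma_k+\nu_k$, where

$$
\nu_k=\sigma_0-\sigma_0*\Gamma_k-\psi_k(0)\omega.
$$

Integrating $\sigma(r^1+r^2-t)-\sigma(r^2-t)\le\sigma(r^1)$ against $\Gamma_k(t)$ yields

$$
\Delta\sigma_k(r^1,r^2)\ge e_k(r^1)+\nu_k(r^2)-\nu_k(r^1+r^2).
$$

Both $e_k$ and $\nu_k$ tend to zero uniformly on $\mathbb R$, which settles the case $|r^1|\ge1$. If $|r^1|<1$, the segment from $r^2$ to $r^1+r^2$ lies in $\{r:|r|\ge1\}$. This set has positive distance from $\{0,b\}$, so $\nu_k'\to0$ uniformly on it. By the mean value theorem, the right-hand side is at least $-o(1)|r^1|$, uniformly in $r^1$ and $r^2$. This completes the proof of (10).

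Finally, let $\phi_k=\chi_k/(1+3\epsilon_k)$. Then

$$
\sigma_0+\phi_k=\frac{\sigma_k+3\epsilon_k\sigma_0}{1+3\epsilon_k}
$$

is subadditive by (10) and Lemma 11. Hence $\phi_k\in Y$, and both required limits hold. $\square$

For $v\in\mathbb R$ and $\epsilon>0$, let $C(v,\epsilon)$ be the set of $\sigma\in\Omega$ such that $\sigma\pm h\in\Omega$ for some $h$ with $|h(v)|\ge\epsilon$. It is the image of a closed subset of $\Omega\times\Omega$ under averaging, so it is compact.

**Lemma 13.** *The set $\{\phi\in Y:\sigma_0+\phi\notin C(v,\epsilon)\}$ is open and dense in $Y$.*

*Proof.* The set is open because $C(v,\epsilon)$ is closed. To prove density, fix $\phi\in Y$ and $R\ge\max\{5,|v|\}$. Replacing $\phi$ by $(1-\eta)\phi$ for a small $\eta>0$, we may assume that $\sigma=\sigma_0+\phi$ satisfies $\sigma\ge\eta\sigma_0$.

On $B=[b-3R,3R]$, we then have $\sigma(r)\ge\delta|r|$ for some $\delta>0$. By (5), the function $\tau=\min\{\sigma_B,1\}$ is confined, with $u=1$, and equals $\sigma$ on $B$. Apply Lemma 10 with $F=\{b,v\}$ and $q>\max\{4,8/\epsilon\}$.

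The resulting function $\tau'$ is a cut-generating function for (1) with $S=\{0\}$. Let $\sigma^*\le\tau'$ be minimal for that model. Then $\sigma^*(b)=1$, so $\sigma^*$ is symmetric by Theorem 4(iii). As $\sigma^*\le1$, it belongs to $\Omega$.

Since $B=b-B$, symmetry gives $\sigma^*=\sigma$ on $B$. Lemma 10(ii) gives $\sigma^*=\tau'$ on $N$. If $\sigma^*\pm h\in\Omega$, then $|h|\le1$ and $h(b)=0$, so $|h(v)|<\epsilon$ by Lemma 10(iv). Thus $\sigma^*\notin C(v,\epsilon)$.

Apply Lemma 12 to $\sigma^*$. For large $k$, the function $\sigma_0+\phi_k$ lies outside $C(v,\epsilon)$, while $\phi_k\to\phi$ uniformly on the disc of radius $R$. Since $R$ can be arbitrarily large, density follows. $\square$

*Proof of Theorem 3.* For each positive integer $j$, consider the set of $\phi\in Y$ such that $\Delta(\sigma_0+\phi)(r^1,r^2)>0$ whenever $|r^1|$, $|r^2|$, and $|b-r^1-r^2|$ all lie in $[1/j,j]$. This set is open by compactness. It is dense because, by Lemma 11, it contains $(1-\eta)Y$ for $0<\eta<1$.

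By Baire's theorem, some $\phi\in Y$ belongs to all these sets and to the sets of Lemma 13 for all rational $v$ and rational $\epsilon>0$. Let $\sigma=\sigma_0+\phi$. If $\sigma\pm h\in\Omega$, then $h$ vanishes on $\mathbb Q$. It is also continuous by (B), since $\sigma\pm h\le2\sigma$. Thus

$$
\sigma\pm h\in\Omega\quad\Longrightarrow\quad h=0.\tag{11}
$$

Define

$$
\pi(r)=M\big(\sigma(r)+\sigma(-1)r\big),\qquad M=\frac1{1-f\sigma(-1)}>0.
$$

This function is subadditive and symmetric, and $\pi(0)=\pi(-1)=0$. By Theorem 4(iv), it is strongly minimal for $S=\mathbb Z_+$. It inherits the required analyticity and strict inequalities from $\sigma$.

Suppose $\pi\pm g$ are regular cut-generating functions. By Lemma 6, $g(r)=cr+Mh(r)$, where $|h|\le\sigma$ and $\sigma\pm h$ are subadditive. Let $\lambda=h(b)\in[-1,1]$. Since $\Delta\sigma(r,b-r)=0$, we have $h(r)+h(b-r)=\lambda$ for all $r$. The two functions

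$$
\sigma\pm\tfrac12(h-\lambda\sigma)=\tfrac12(\sigma\pm h)+\tfrac12(1\mp\lambda)\sigma
$$

are therefore symmetric, subadditive, bounded, and zero at the origin. By (11), $h=\lambda\sigma$, so $g(r)=\lambda\pi(r)+\bar cr$ for some $\bar c\in\mathbb R$.

Finally, $\pi(-f)=\pi(1-f)=1$ forces $g(-f)=g(1-f)=0$. Hence $\lambda=\bar c=0$, and $\pi$ is extreme. $\square$
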